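# MINIMUM FISHER INFORMATION RECONSTRUCTION FROM ALGEBRAIC MOMENTS: SHARP POSITIVITY BOUNDS AND DOUBLY EXPONENTIAL DECAY

Claude

*Autonomous unpublished manuscript*

The probability density of least Fisher information on $[0,1]$ with prescribed algebraic moments up to order $N$ is known to be strictly positive. We determine how small it can be when its information is at most $B$. For $B<\pi^2$ there is a positive lower bound independent of $N$. For $B=\pi^2$ the best bound has order $N^{-4}$. For each fixed $B>\pi^2$ it is $\exp(-(\kappa+o(1))N^{-3/4}\rho^N)$, with explicit $\kappa>0$ and $\rho>1$. Doubly exponential decay also occurs, along a subsequence of orders, for every density of finite information which vanishes on an interval. Its rate is given by the Green function of the set where the density is positive.

*Key words.* Fisher information, maximum entropy method, Hausdorff moments, Riccati equation, Remez inequality, logarithmic capacity.

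## 1. Introduction.

Suppose a probability density $\bar x$ on $T=[0,1]$ is known only through its moments $b_i=\int_Tt^i\bar x(t)\,dt$, $i=0,\dots,N$. One way to estimate it is to solve

$$
(P_N)\qquad
\begin{aligned}
&\text{minimize}\quad I_F(x)=\int_T\frac{x'(t)^2}{x(t)}\,dt\\
&\text{subject to}\quad x\ge0,\qquad \int_Tt^ix(t)\,dt=b_i,\quad i=0,\dots,N.
\end{aligned}
$$

Borwein, Lewis and Noll (1996, Theorems 2.1, 2.2 and 2.4) proved that $(P_N)$ has a unique solution $x_N$, that $x_N\to\bar x$ uniformly if $I_F(\bar x)<\infty$, and that $x_N>0$ everywhere on $T$. Positivity is central to their theory, since it reduces the dual constraint to a Riccati equation with a smooth solution on all of $T$. See Borwein, Lewis, Limber and Noll (1995) for computations, and Noll (1995) for rates of convergence under further smoothness assumptions.

Our purpose is to find out how far the positivity theorem can be strengthened. We study

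$$
m_N(B)=\inf\Big\{\min_Tx_N:\ I_F(\bar x)\le B\Big\}.\tag{1.1}
$$

In §3 we show that $m_N(B)$ stays away from zero if $B<\pi^2$, that $m_N(\pi^2)$ has exact order $N^{-4}$, and that for fixed $B>\pi^2$

$$
\log\frac1{m_N(B)}\sim\kappa N^{-3/4}\rho^N\qquad(N\to\infty),\tag{1.2}
$$

where $\kappa$ and $\rho$ are explicit functions of $B$. For instance, $B=4\pi^2$ gives $\rho=1+\sqrt2$.

In §4 we fix any density of finite information which has a zero. We identify the upper exponential growth rate of the leading Lagrange multiplier and, along a subsequence, the limit of $N^{-1}\log\log(e+1/x_N)$. In §5 we give an example in which no subsequence is needed. For this example, integrating the Riccati equation from $t=0$ can break down after a doubly exponentially small change in the multipliers.

We know of no earlier quantitative form of the positivity theorem, but several ingredients are classical. The threshold $\pi^2$ reflects the extremal role of the squared cosine for Fisher information; see Huber (1974) and Bickel (1981). The base $\rho$ comes from the Remez inequality, and $\kappa$ from the extremal problem of Szegő (1975). In §4 we adapt an argument from best polynomial approximation, by which small leading coefficients force analytic continuation; see Blatt, Saff and Simkani (1988). The main difficulty in (1.2) is that the polynomial is controlled only through its own ground state, on a set which is not given in advance.

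**Notation.** We write $\mathscr P_N$ for the real polynomials of degree at most $N$, where $N\ge1$, and $\mathscr A_2(J)$ for the absolutely continuous functions on $J$ with square integrable derivative. Lebesgue measure is $|\cdot|$, and $\mathsf T_n$ is the Chebyshev polynomial of degree $n$. Positive constants $c,C$ are independent of $N$. We put

$$
\Gamma(r)=\operatorname{arccosh}(2r-1),\qquad r\ge1.
$$

Let $R\in\mathscr P_N$ and let $J$ be a compact interval. Markov's inequality states that $\|R'\|_{\infty,J}\le2N^2|J|^{-1}\|R\|_{\infty,J}$. Hence $|R|\ge\frac12\|R\|_{\infty,J}$ on a subinterval of length $|J|/(4N^2)$, and

$$
\|R'\|_{\infty,J}\le C_JN^3\|R\|_{2,J}.\tag{1.3}
$$

The Remez inequality gives, for $X\subset J$ of positive measure,

$$
\|R\|_{\infty,J}\le e^{N\Gamma(|J|/|X|)}\sup_X|R|.\tag{1.4}
$$

For both see Borwein and Erdélyi (1995, §5.1).

## 2. The Riccati equation.

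Let us call $x$ an *estimate of order $N$* if it solves $(P_N)$ for some probability density $\bar x$. Every estimate is its own reconstruction, and $I_F(x_N)\le I_F(\bar x)$. So (1.1) is also the infimum of $\min x$ over all estimates $x$ of order $N$ with $I_F(x)\le B$.

Write $x=y^2$ with $y\ge0$, so that $I_F(x)=4\|y'\|_2^2$. Theorem 2.4 of Borwein, Lewis and Noll (1996), whose constraint qualification holds automatically here, takes the following form.

**PROPOSITION 2.1.** *The function $y^2$ is an estimate of order $N$ if and only if, for some $q\in\mathscr P_N$,*

$$
y>0,\qquad\|y\|_2=1,\qquad y''=qy,\qquad y'(0)=y'(1)=0.\tag{2.1}
$$

*The Lagrange multipliers are the coefficients of $4q$.*

In particular, let $p\in\mathscr P_N$, and let $y$ be the positive normalized first Neumann eigenfunction of $-y''+py=Ey$. Then $y^2$ is an estimate, with $q=p-E$.

Under (2.1) we have $\|y\|_\infty\le1+\|y'\|_2$. The function $w=y'/y$ satisfies

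$$
w'+w^2=q,\qquad w(0)=w(1)=0,\tag{2.2}
$$

and integration by parts gives

$$
\int_T(f'^2+qf^2)=\int_T(f'-wf)^2,\qquad f\in\mathscr A_2(T).\tag{2.3}
$$

**LEMMA 2.2.** *Assume (2.1). Let $M,h>0$, $t\in T$ and $J=T\cap[t-h,t+h]$.*

(1) *If $q\le M^2$ on $J$, then $|w(t)|\le M+1/h$.*

(2) *If $Mh\ge2$ and $|q|\ge M^2$ on $J$, then $y(t)\le2\|y\|_\infty e^{-Mh}$.*

(3) *If $Mh\ge2$, the bound in (2) holds on the set $\{|q|>M^2\}$, apart from a subset of measure at most $4Nh$.*

PROOF. Extend $y$ and $q$ to $\mathbb R$ by repeated even reflection. The equation persists, and the hypotheses on $J$ then hold on $[t-h,t+h]$.

For (1), suppose $v=w-M$ is positive at $t$. Wherever $v>0$ on $[t-h,t]$ we have $v'\le-v^2$. So $v>0$ and $(1/v)'\ge1$ on this whole interval, which gives $v(t)\le1/h$. The bound for $-w$ is symmetric.

In (2), $q$ has constant sign on $[t-h,t+h]$. Since $y$ has no zero and $2h>\pi/M$, Sturm comparison shows that the sign is positive. The maximum principle now gives $y(t)\le\|y\|_\infty/\cosh Mh$.

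For (3), discard the points within distance $h$ of the at most $2N$ roots of $q^2=M^2$. (If $q$ is constant, then $q=0$.) □

We also need Wirtinger's inequality with a remainder. Put

$$
\phi_a(t)=\sqrt{\frac2a}\cos\frac{\pi t}{2a},\qquad\mu_a=\frac{\pi^2}{4a^2},\qquad Q_a(f)=\int_0^a(f'^2-\mu_af^2).
$$

**LEMMA 2.3.** *Let $f\in\mathscr A_2[0,a]$ with $f(a)=0$, and write $f=\alpha\phi_a+r$ with $r\perp\phi_a$. Let $r_k$ be the coefficients of $r'$ in the orthonormal basis $e_k=\sqrt{2/a}\,\sin((2k+1)\pi t/2a)$, $k\ge0$. Then $r_0=0$, and*

$$
Q_a(f)=\sum_{k\ge1}\big(1-(2k+1)^{-2}\big)r_k^2\ge\tfrac89\|r'\|_2^2.
$$

PROOF. Expand $f$ in the functions $\cos((2k+1)\pi t/2a)$ and use Parseval's identity. □

Thus $\int_Jf'^2\ge\mu_{|J|}\int_Jf^2$ if $f$ vanishes at one end of $J$. If it vanishes at both ends, the constant is $4\mu_{|J|}$.

## 3. Worst case bounds.

We begin with the values of $B$ up to the threshold.

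**THEOREM 3.1.** (1) *If $0\le B<\pi^2$, then $m_N(B)\ge(1-\sqrt B/\pi)^2$ for all $N$.*

(2) *We have $cN^{-4}\le m_N(\pi^2)\le CN^{-4}$ for all $N$.*

PROOF. Let $y$ satisfy (2.1) and $4\|y'\|_2^2\le B$. Let $\epsilon=\min y=y(a)$ and $f=y-\epsilon$. By reflection we may assume $a\ge\frac12$. Wirtinger's inequality on $[0,a]$ and $[a,1]$ yields

$$
1-\epsilon\le\|f\|_2\le a\sqrt B/\pi.
$$

This proves (1).

Now let $B=\pi^2$. For the lower bound we may assume that $\epsilon$ is small. We have $a\ge1-\epsilon$, so $\int_a^1f^2\le\epsilon^2$ and $Q_a(f)\le C\epsilon$. In Lemma 2.3 we therefore have $\|r'\|_2^2\le C\epsilon$ and $\alpha=1+O(\epsilon)$. Writing $d=a-t$, we get $|r(t)|\le C\sqrt{\epsilon d}$. Since also $y\ge\epsilon$, it follows that on $[0,a]$

$$
c(\epsilon+d)\le y\le C(\epsilon+d),\qquad|w|\le\frac{C(1+|r'|)}{\epsilon+d},\qquad\int_0^tw^2\le\frac C{\epsilon+d}.
$$

Consider the polynomial

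$$
R(t)=(a-t)\int_0^tq=(a-t)\Big(w(t)+\int_0^tw^2\Big),
$$

of degree at most $N+2$. It satisfies $|R|\le C(1+|r'|)$ on $[0,a]$. Averaging over an interval of length $cN^{-2}$ on which $|R|$ is at least half its maximum, we find $\|R\|_{\infty,[0,a]}\le C(1+N\sqrt\epsilon)$.

On the other hand $w(a)=0$, and $\log y$ drops by at least $1$ over $[a-K\epsilon,a]$ for a suitable constant $K$. By the Cauchy–Schwarz and Markov inequalities,

$$
\frac1{K\epsilon}\le\int_0^aw^2=|R'(a)|\le CN^2(1+N\sqrt\epsilon).
$$

Hence $\epsilon\ge cN^{-2}$.

For the upper bound let $n=1+\lfloor N/4\rfloor$. Define $k\in\mathscr P_N$ by taking $k(\cos^2\theta)$ proportional to $(\sin n\theta/\sin\theta)^8$, with $\int_Tk=1$. Before normalization its integral is at least $cn^6$, and its integral against $(1-t)^2$ is at most $Cn^2$. So $\int_T(1-t)^2k\le CN^{-4}$.

Let $y$ be the first Neumann eigenfunction for $p=\delta N^2k$. The test function $\phi_1+N^{-2}$ gives

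$$
\|y'\|_2^2\le E\le\frac{\pi^2/4+C\delta N^{-2}}{1+N^{-2}}\le\frac{\pi^2}4
$$

for a small fixed $\delta>0$. Integrating the equation, we obtain $\delta N^2\min y\le\int_Tpy=E\int_Ty\le\pi^2/4$. □

We come to the main result.

**THEOREM 3.2.** *Fix $B>\pi^2$, and define*

$$
\ell=\frac\pi{\sqrt B},\qquad\rho=\frac{1+\sqrt{1-\ell}}{\sqrt\ell},\qquad
\log S=\frac{\sqrt{1-\ell}}\pi\int_0^\ell\frac{\log\cos(\pi t/2\ell)}{(1-t)\sqrt{t(\ell-t)}}\,dt.
$$

*Then*

$$
\lim_{N\to\infty}N^{3/4}\rho^{-N}\log\frac1{m_N(B)}=\kappa:=\rho^2\left(\frac{4\pi\sqrt{1-\ell}}{eS^2}\right)^{1/4}.
$$

The proof balances two effects. A nearly extremal $y$ is close to $\phi_a$, with $a$ slightly larger than $\ell$. Increasing $a$ frees information for oscillations of $q$ on $[0,a]$, but slows the growth of $q$ beyond $a$.

Let us fix some notation. Put $\gamma=(1-\ell)^{-1/2}$ and $\zeta=\rho^{-2}$. Then $\mu_\ell=B/4$, $e^{-\Gamma(1/\ell)}=\zeta$ and $\ell(1-\zeta^2)=4\zeta/\gamma$. The function $t\mapsto\Gamma(t/\ell)$ is concave, with derivative $\gamma$ at $t=1$. Consequently, if $a=\ell(1+\tau/N)$ with $\tau=O(\log N)$, then

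$$
\mu_\ell-\mu_a=\frac{B\tau/2+o(1)}N,\qquad e^{N\Gamma(1/a)}=(1+o(1))\rho^{2N}e^{-\gamma\tau},\tag{3.1}
$$

$$
\int_{1-\delta}^1e^{N\Gamma(t/a)/2}\,dt=\frac{2+o(1)}{\gamma N}\,e^{N\Gamma(1/a)/2}.\tag{3.2}
$$

Formula (3.2) holds for fixed $\delta\in(0,1-\ell)$, and also for $\delta=N^{-1/2}$.

We use the substitution $t=t_a(z)=\frac a4(z+2+z^{-1})$. Points $t\ge a$ correspond to $z=e^{-\Gamma(t/a)}$. Points of $[0,a]$ correspond to $z=e^{i\theta}$, $0\le\theta\le\pi$. There $dt=-s\,d\theta$, where $s=\frac a2\sin\theta=\sqrt{t(a-t)}$. The weight

$$
\Omega(\theta)=\phi_a^2\,s=|\sin\theta|\cos^2\Big(\frac\pi2\cos^2\frac\theta2\Big)
$$

does not depend on $a$. Extend it evenly, and let $D$ be the outer function in the unit disc with $|D(e^{i\theta})|^2=\Omega(\theta)$ and $D(0)>0$. The Poisson formula gives $D(\zeta)^2=\frac12(1-\zeta^2)S^2$. Substitution then shows that

$$
\kappa=\frac4\gamma\Big(\frac{A^2B}{4e\gamma}\Big)^{1/4},\qquad\text{where}\quad A=\frac\gamma{\zeta D(\zeta)\sqrt{2\pi(1-\zeta^2)}}.\tag{3.3}
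$$

Theorem 3.2 follows from the next two propositions.

**PROPOSITION 3.3.** *For each $N$ let $y^2$ be an estimate of order $N$ with information at most $B$, and let $L=\log(1/\min y^2)$. Then $\limsup N^{3/4}\rho^{-N}L\le\kappa$.*

PROOF. It suffices to consider large $N$ with $L\ge\rho^N/N$. Fix $\epsilon>0$.

(a) We first locate the mass of $y^2$. Let $\Sigma=\{|q|\le N^8\}$ and $X=\{y>N^{-2}\}$, as subsets of $T$. Lemma 2.2(3), with $M=N^4$ and $h=N^{-3}$, gives

$$
|X\setminus\Sigma|\le4N^{-2}.\tag{3.4}
$$

Since $\max y\ge1$, Lemma 2.2(1) gives $L\le2\|w\|_\infty\le2\|q\|_\infty^{1/2}+2$. So $\|q\|_\infty\ge\rho^{2N}/(9N^2)$. Applying (1.4) to $\Sigma$ and using (3.4), we obtain

$$
|X|\le\ell+CN^{-1}\log N<1.
$$

The function $f=(y-N^{-2})_+$ has $\|f\|_2\ge1-N^{-2}$ and $\|f'\|_2^2\le\mu_\ell$. Hence some component $J$ of $X$ satisfies

$$
\int_Jf'^2\le\mu_\ell(1-N^{-2})^{-2}\int_Jf^2.
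$$

By Wirtinger's inequality, $f$ cannot vanish at both ends of $J$, and $|J|\ge\ell(1-N^{-2})$. After a reflection, therefore,

$$
J=[0,a),\qquad a=\ell(1+\tau/N),\qquad-1/N\le\tau\le C\log N.
$$

The other components have total length $O(N^{-1}\log N)$, so $\int_a^1f^2=O(N^{-2}\log^2N)$. Now (3.1) gives

$$
Q_a(f)\le\eta:=\frac{B\tau/2+\epsilon}N,\qquad\frac\epsilon{2N}\le\eta\le\frac{C\log N}N.\tag{3.5}
$$

On $[0,a]$ write $y=N^{-2}+\alpha\phi_a+r$ as in Lemma 2.3. Then $\|r'\|_2^2\le2\eta$, $\alpha\to1$ and $|r(t)|\le\sqrt{2\eta(a-t)}$. It follows that

$$
y/\phi_a\to1\quad\text{uniformly on }[0,a_1],\qquad a_1=a-N^{-1/2}.\tag{3.6}
$$

(b) Next we bound $q$ near $1$. Let $H$ be a fixed real polynomial divisible by $(1-z^2)^{20}$. Let $\xi$ range over a compact neighbourhood of $\zeta$ in $(0,1)$; all estimates below are uniform in $\xi$. Cauchy's formula for the polynomial $z^Nq(t_a(z))H(z)$ reads

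$$
\xi^Nq(t_a(\xi))H(\xi)=\int_0^aq\psi\,dt,\qquad
\psi=\frac{\operatorname{Re}(e^{iN\theta}\Phi)}{\pi s},\qquad
\Phi=\frac{H(e^{i\theta})}{1-\xi e^{-i\theta}}.\tag{3.7}
$$

Here $\psi=O(s^{19})$ and

$$
\frac{d\psi}{dt}=\frac{N\operatorname{Im}(e^{iN\theta}\Phi)}{\pi s^2}+O(s^{17}).
$$

Since $s^2\le a-t\le C\phi_a$, the function $\chi=\psi'/(N\phi_a)$ is uniformly bounded. By (2.2),

$$
\int_0^aq\psi=\int_0^aw^2\psi-\int_0^aw\psi'.
$$

On $[a_1,a]$ we have $s\le N^{-1/4}$ and $|w|\le N^2|y'|$, so this interval contributes $O(1)$ to both integrals on the right. On $[0,a_1]$, (3.6) gives $|\psi|\le Cy^2$. Thus $\int_0^{a_1}w^2\psi=O(1)$, and an integration by parts shows that $\int_0^{a_1}\phi_a'\psi'/y=O(1)$.

As $w=(\alpha\phi_a'+r')/y$, only the term $\int_0^{a_1}r'\psi'/y$ remains. Using (3.6) and $N\sqrt\eta\to\infty$, we conclude that

$$
\int_0^aq\psi=-N\int_0^ar'\chi+o(N\sqrt\eta).\tag{3.8}
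$$

By the Riemann–Lebesgue lemma, each coefficient $\chi_k=\int_0^a\chi e_k$ tends to zero, and

$$
\|\chi\|_2^2=\frac1{2\pi^2}\int_0^\pi\frac{|\Phi|^2}{s^2\Omega}\,d\theta+o(1).\tag{3.9}
$$

So Lemma 2.3 and (3.5) give

$$
\Big|\int_0^ar'\chi\Big|^2\le Q_a(f)\sum_{k\ge1}\frac{\chi_k^2}{1-(2k+1)^{-2}}\le\eta\big(\|\chi\|_2^2+o(1)\big).\tag{3.10}
$$

We now choose $H$. The outer function $D_1=\frac\ell4(1-z^2)D$ has $|D_1|^2=s^2\Omega$ when $a=\ell$, and $D_1(\zeta)=\zeta D(\zeta)/\gamma$. The quotient $(1-z^2)^{20}/D_1$ is bounded and outer. By Beurling's theorem, the polynomial multiples of such a function are dense in the Hardy space $H^2$ (Duren 1970, Chapter 7). We may therefore take $H/D_1$ as close to $1$ in that space as we wish, with real coefficients by symmetry. As $H/D_1\to1$,

$$
\frac1{2\pi^2H(\zeta)^2}\int_0^\pi\frac{|H/D_1|^2}{|1-\zeta e^{-i\theta}|^2}\,d\theta\to\frac1{2\pi(1-\zeta^2)D_1(\zeta)^2}=A^2.
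$$

Fix $H$ so that the left side is below $(A+\epsilon/2)^2$. By (3.7)–(3.10) and continuity in $\xi$ and $a$, there is $\delta>0$ with $1-2\delta>\ell$ such that, for large $N$,

$$
|q(t)|\le\Psi(t)^2:=(A+\epsilon)N\sqrt\eta\;e^{N\Gamma(t/a)},\qquad1-2\delta\le t\le1.
$$

(c) Finally we integrate the Riccati equation. By (3.4), $|\Sigma\cap[0,a]|\ge\ell-o(1)$. So (1.4) gives $|q|\le\rho_1^{2N}$ on $[0,1-\delta]$ for some $\rho_1\in(1,\rho)$. Lemma 2.2(1) then gives $|w|\le\rho_1^N+1/\delta$ on $[0,1-2\delta]$.

On $[1-2\delta,1]$ we have $\Psi'\le KN\Psi$ for a constant $K>0$. Hence $v=\Psi+KN$ satisfies $v'<v^2-q$, whereas $(-w)'=w^2-q$ and $-w(1)<v(1)$. At a last point of equality of $-w$ and $v$, the difference $-w-v$ would have positive derivative, which is impossible. So $-w<v$ on this interval.

Since $y(0)>N^{-2}$, we obtain from (3.1) and (3.2)

$$
L\le O(\rho_1^N)+2\int_{1-2\delta}^1\Psi
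=O(\rho_1^N)+\frac{4+o(1)}\gamma\Big((A+\epsilon)^2N\eta\,e^{-2\gamma\tau}\Big)^{1/4}N^{-3/4}\rho^N.
$$

For every real $\tau$,

$$
N\eta\,e^{-2\gamma\tau}=(B\tau/2+\epsilon)e^{-2\gamma\tau}\le\frac B{4e\gamma}\,e^{4\gamma\epsilon/B}.
$$

Letting $N\to\infty$ and then $\epsilon\to0$ gives the constant (3.3). □

**PROPOSITION 3.4.** *Let $0<\epsilon<1$. For all large $N$ there is an estimate $x$ of order $N$ with $I_F(x)\le B$ and*

$$
\log\frac1{x(1)}\ge(1-\epsilon)\kappa N^{-3/4}\rho^N.
$$

PROOF. (a) There is a real polynomial $P$, positive on $[0,1]$, with $P(-1)=0$ and

$$
\beta:=\frac12\int_0^\pi|P(e^{i\theta})|^2\Omega\,d\theta<\frac B{4\gamma},\qquad
\frac{\gamma P(\zeta)}{2\zeta}\ge(1-\epsilon)A\sqrt{\frac B{4\gamma}}.\tag{3.11}
$$

Indeed, let $D_\delta$ be the outer function with $|D_\delta|^2=\Omega+\delta$ and $D_\delta(0)>0$. Since $\log(\Omega+\delta)$ is even and Lipschitz, $D_\delta$ is continuous and zero free on the closed disc, and positive on $[0,1]$. The function

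$$
P_\delta(z)=\frac{1+z}{(1+\delta+z)(1-\zeta z)D_\delta(z)}
$$

satisfies

$$
\frac12\int_0^\pi|P_\delta|^2\Omega\le\frac\pi{2(1-\zeta^2)},\qquad\lim_{\delta\to0}P_\delta(\zeta)=\frac1{(1-\zeta^2)D(\zeta)}.
$$

Take $\delta$ small, approximate $P_\delta/(1+z)$ uniformly on the disc by real polynomials, and rescale. In view of (3.3) this gives (3.11).

Let $a=\ell(1+1/(2\gamma N))$. If $P=\sum p_jz^j$, define

$$
U(t)=N^{-1/2}\sum_jp_j\,\mathsf T_{N+1-j}(2t/a-1),\qquad W(t)=\int_0^tU.
$$

Then $U'\in\mathscr P_N$, $U(0)=0$ and $U(a)>0$. On $[0,a]$ we have

$$
U=O(N^{-1/2}),\qquad W=O(N^{-3/2}),\qquad\int_0^aU^2\phi_a^2=\frac{\beta+o(1)}N.\tag{3.12}
$$

The second estimate holds because $\mathsf T_n$ has a primitive of size $O(1/n)$ on $[-1,1]$. The third follows from $U=N^{-1/2}\operatorname{Re}(e^{-i(N+1)\theta}P(e^{i\theta}))$ and the Riemann–Lebesgue lemma.

For $a<t\le1$ put $u=\Gamma(t/a)$. The identity $\sinh(n-j)u=e^{-ju}\sinh nu-e^{-nu}\sinh ju$ gives, uniformly in $t$,

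$$
U'(t)=\frac{2\sqrt N\sinh(N+1)u}{a\sinh u}\big(P(e^{-u})+O(1/N)\big)\ge c\sqrt N\,e^{Nu}.\tag{3.13}
$$

Let $y$ be the first Neumann eigenfunction for $p=U'$, with eigenvalue $E$, and let $x=y^2$.

(b) We show that $I_F(x)\le B$. Testing with $\phi_a$, extended by zero, gives $E\le\mu_a-2\int_0^aU\phi_a\phi_a'=\mu_a+o(1)$. In the other direction,

$$
E\ge\int_0^a(y'^2-2Uyy')+U(a)y(a)^2\ge-\int_0^aU^2y^2\ge-C/N.
$$

So $q=U'-E\ge c\sqrt Ne^{Nu}$ on $[a,1]$, and $y$ is convex and decreasing there.

On $[0,a]$ put $Y=e^{-W}y$ and $Z=e^W(y'-Uy)$. Then

$$
Y'=e^{-2W}Z,\qquad Z'=-(E+U^2)e^{2W}Y,\qquad Z(0)=0.
$$

By (3.12) and Gronwall's inequality,

$$
Y=y(0)\big(\cos(\sqrt E\,t)+O(1/N)\big)\quad\text{in }C^1[0,a].\tag{3.14}
$$

As $\|y\|_2=1$, the value $y(0)$ is bounded. Hence $y$ and $y'$ are uniformly bounded on $[0,a]$, and by convexity on $T$.

Let $h=N^{-3/2}$. On $[a+h,1]$ we have $q\ge\exp(cN^{1/4})$, so Lemma 2.2(2) gives $y(a+2h)=O(h)$. Therefore

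$$
y(a)=O(h),\qquad\int_a^1y^2=O(h^2),\qquad\int_a^1y'^2\le|y'(a)|\,y(a)=O(h).
$$

In particular $\int_0^aY^2=1+O(h)$, and $y(0)\ge c$. Now (3.14) gives $\cos(\sqrt E\,a)=O(1/N)$. With the bounds on $E$, this forces $E=\mu_a+O(1/N)$, and then $Y=\phi_a+O(1/N)$ in $C^1[0,a]$. Expanding about $\phi_a$ and integrating by parts, we find

$$
Q_a(Y)=2\phi_a'(a)Y(a)+O(N^{-2})=O(h),
$$

$$
\int_0^aUYY'=-\int_0^aW(\phi_a\phi_a')'+O(h)=O(h).
$$

Since $y'=e^W(Y'+UY)$, it follows from (3.12) and (3.1) that

$$
\|y'\|_2^2=\mu_a+\frac{\beta+o(1)}N=\frac B4-\frac{B/(4\gamma)-\beta+o(1)}N<\frac B4.
$$

(c) By (3.13), uniformly on $[1-N^{-1/2},1]$,

$$
q(t)=(1+o(1))\frac{\gamma P(\zeta)}{2\zeta}\sqrt N\,e^{N\Gamma(t/a)}.
$$

Divide this interval into $N$ pieces $[t,t+h]$. On each, $q$ varies by a factor $1+o(1)$. If $M^2$ is its minimum there, then $y'\le0$ implies $y(t)\ge y(t+h)\cosh Mh\ge\frac12y(t+h)e^{Mh}$. As $y(a)\le1$, we obtain

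$$
\log\frac1{x(1)}\ge(2-o(1))\int_{1-N^{-1/2}}^1\sqrt q\;-2N\log2.
$$

By (3.1)–(3.3) and (3.11), the right side is at least $(\sqrt{1-\epsilon}-o(1))\kappa N^{-3/4}\rho^N$. □

## 4. A fixed density.

The data in Proposition 3.4 change with $N$. In this section we fix a probability density $\bar x=\bar y^2$ with $I_F(\bar x)<\infty$. We write $y_N,w_N,q_N$ for the functions attached to $x_N$, and $\lambda_{N,N}$ for the multiplier of the highest moment, that is, the coefficient of $t^N$ in $4q_N$.

We recall some potential theory from Ransford (1995). The energy of a probability measure $\nu$ is $\iint\log|s-t|^{-1}d\nu\,d\nu$. Its minimum over measures on a compact set $K$ is $\log(1/\operatorname{cap}K)$. Let $K$ be a finite union of nondegenerate compact intervals, with minimizing measure $\nu_K$. The Green function

$$
g_K(z)=\int\log|z-t|\,d\nu_K(t)-\log\operatorname{cap}K
$$

is continuous on $\mathbb C$, vanishes on $K$, is positive elsewhere, and decreases as $K$ increases. The Bernstein–Walsh inequality states that $|R|\le\|R\|_{\infty,K}\,e^{Ng_K}$ for $R\in\mathscr P_N$. The Fekete polynomials $\Theta_n$ are monic of degree $n$, have their zeros in $K$, and satisfy $\|\Theta_n\|_{\infty,K}^{1/n}\to\operatorname{cap}K$. Finally, $\operatorname{cap}T=\frac14$, and $\nu_T$ is the arcsine distribution $\sigma$.

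Let $G=\{t\in T:\bar x(t)>0\}$. Choose such sets $K_1\subset K_2\subset\dots\subset G$ so that each compact subset of $G$ lies in one of them. Put $g_j=g_{K_j}$, $c_j=\operatorname{cap}K_j$, and

$$
g=\lim g_j,\qquad c_G=\lim c_j.
$$

These are the Green function and the capacity of $G$. We have $g>0$ off the closure of $G$. If $G$ has finitely many components, then $g=g_{\overline G}$. We measure the smallness of $x_N$ by

$$
\Lambda_N(t)=\frac2N\log\log\Big(e+\frac1{x_N(t)}\Big).
$$

**THEOREM 4.1.** *Suppose $I_F(\bar x)<\infty$ and $\bar x$ has a zero in $T$. Then:*

(1) $\limsup|\lambda_{N,N}|^{1/N}=1/c_G$.

(2) $\limsup\Lambda_N(t)\le g(t)$ *for every $t\in T$, and* $\limsup\max_T\Lambda_N\le\sup_Tg$.

(3) *Along every subsequence realizing the upper limit in (1), we have $\Lambda_N\to g$ in $L_1(T)$ and $\max_T\Lambda_N\to\sup_Tg$.*

The proof uses three lemmas.

**LEMMA 4.2.** *For each $j$ we have $|q_N|\le C_jN^3e^{Ng_j}$ on $\mathbb C$, and $\Lambda_N\le g_j+o(1)$ uniformly on $T$.*

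PROOF. The $y_N$ are bounded below on $K_j$ by uniform convergence, and $\|y_N'\|_2\le\|\bar y'\|_2$. So the $w_N$ are bounded in $L_2(K_j)$. On each component of $K_j$, apply (1.3) to the primitive $w_N+\int w_N^2$ of $q_N$, integrating from the left end of the component. The Bernstein–Walsh inequality then gives the first claim.

The function $g_j$ is concave on the bounded gaps of $K_j$ and monotone on the unbounded ones. So every $t\in T$ is joined to $K_j$ by a segment on which $g_j\le g_j(t)$. Lemma 2.2(1), with $h=1/N$, gives $|w_N|\le e^{N(g_j(t)+o(1))/2}$ on this segment, uniformly in $t$. Integrating $w_N=(\log y_N)'$ proves the second claim. □

**LEMMA 4.3.** *Let $\pi_n$ minimize $\int_T\pi^2\bar x$ among monic polynomials of degree $n$. Then $\limsup(\int_T\pi_n^2\bar x)^{1/2n}\le c_G$.*

With the capacity of $\overline G$ in place of $c_G$ this is classical; see Stahl and Totik (1992). The two capacities may differ, so we give a proof in the Appendix.

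Next, since $\int q_N\bar x=\int q_Nx_N=-\|y_N'\|_2^2$, identity (2.3) yields

$$
\Delta_N:=\|\bar y'\|_2^2-\|y_N'\|_2^2=\int_T(\bar y'-w_N\bar y)^2.\tag{4.1}
$$

Uniform convergence and weak lower semicontinuity show that $\Delta_N\to0$.

**LEMMA 4.4.** *If $\bar x$ has a zero, then $\limsup\Delta_N^{1/N}=1$.*

PROOF. Suppose $\Delta_N=O(e^{-2\epsilon N})$ with $\epsilon>0$. Let $t_0$ be a zero which is an endpoint of a component of $G$. Choose a compact interval $J$ in that component such that $g_J<\epsilon/2$ near $t_0$.

By (4.1), $\|w_N-\bar y'/\bar y\|_{2,J}=O(e^{-\epsilon N})$. So by (2.2), $q_{N+1}-q_N$ has a primitive of norm $O(e^{-\epsilon N})$ in $L_2(J)$. By (1.3) and the Bernstein–Walsh inequality, $|q_{N+1}-q_N|\le CN^3e^{-\epsilon N/2}$ near $t_0$. Hence the $q_N$ are uniformly bounded near $t_0$, and by Lemma 2.2(1) so are the $w_N$.

It follows that $x_N(t)\le Cx_N(t_0)$ in a fixed neighbourhood of $t_0$ in $T$. In the limit $\bar x$ vanishes there, contrary to the choice of $t_0$. □

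PROOF OF THEOREM 4.1. Letting $z\to\infty$ in Lemma 4.2 gives $|\lambda_{N,N}|\le4C_jN^3c_j^{-N}$. So the upper limit in (1) is at most $1/c_G$.

For the converse put $n=\lfloor(N-1)/2\rfloor$ and $R=t^{N-2n}\pi_n^2$. This polynomial is monic of degree $N$, and $0\le R\le\pi_n^2$ on $T$. Since $2n\le N-1$, both $\int Rx_{N-1}$ and $\int R\bar x$ lie between $0$ and $\int\pi_n^2\bar x$. Applying (2.3) to $q_N$ and $f=y_{N-1}$, we get

$$
\Delta_{N-1}-\Delta_N\le\int_Tq_N(x_{N-1}-\bar x)=\frac{\lambda_{N,N}}4\int_TR\,(x_{N-1}-\bar x)\le\frac{|\lambda_{N,N}|}4\int_T\pi_n^2\bar x.
$$

If the upper limit were less than $1/c_G$, then by Lemma 4.3 these differences, and hence $\Delta_N$, would decay geometrically. Lemma 4.4 excludes this, which proves (1).

Statement (2) follows from Lemma 4.2, since $\max_Tg_j$ decreases to $\sup_Tg$ by compactness.

For (3), put $u_N=N^{-1}\log|q_N|$. We have $\int\log|t-z|\,d\sigma(t)\ge-\log4$ for all $z$, with equality on $T$. Therefore

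$$
\int u_N\,d\sigma\ge\frac1N\log\frac{|\lambda_{N,N}|}4-\log4,\qquad\int g\,d\sigma=\log\frac1{c_G}-\log4.
$$

By Lemma 4.2, $\int(u_N-g)_+\,d\sigma\to0$. So along the subsequence $u_N\to g$ in $L_1(\sigma)$, and thus in Lebesgue measure.

Fix $s>0$, and apply Lemma 2.2(3) with $M=e^{Ns/2}$ and $h=N^{-2}$. Outside a set of measure $4/N$, the inequality $u_N>s$ implies $\Lambda_N\ge s-o(1)$. As $s$ is arbitrary and $\Lambda_N\ge0$, it follows that $(g-\Lambda_N)_+\to0$ in measure. Together with Lemma 4.2 this gives convergence in $L_1(T)$.

In particular, $\liminf\max\Lambda_N\ge g_*$ along the subsequence, where $g_*$ is the essential supremum of $g$ on $T$. It remains to see that $g\le g_*$ everywhere on $T$. The function $g_j-g_T$ is bounded and harmonic off $T$. So it is the integral of $g_j$ against harmonic measure, which is absolutely continuous. In the limit, $g\le g_T+g_*$ off $T$. The submean inequality for the subharmonic function $g$ extends this to $T$. □

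**Conclusion.** For algebraic moments on an interval, an information bound $B$ gives a positive lower bound independent of $N$ exactly when $B<\pi^2$. Theorems 3.1 and 3.2 describe the best bound at and above this threshold. By Theorem 4.1, every density of finite information which vanishes on an interval has doubly exponentially small estimates for infinitely many $N$.

## 5. Examples.

**Example 5.1.** *Convergence of the whole sequence.* Let $\bar x$ be proportional to $((t-\frac14)(\frac34-t))_+^{3/2}$. We show that $\Lambda_N\to g$ in $L_1(T)$ without passing to a subsequence, and that

$$
\min_Tx_N=\exp\Big(-(2+\sqrt3)^{N/2+o(N)}\Big).
$$

By the proof of Theorem 4.1(3), it suffices to show that $u_N\to g$ in $L_1(\sigma)$.

We work in the variable $s=4t-2\in[-2,2]$. Then $\bar x=\frac8{3\pi}(1-s^2)_+^{3/2}$, $\|\bar y'\|_2^2=3$, and $g=g_{[-1,1]}$, with $g(\pm2)=\log(2+\sqrt3)<\frac32$. By Lemma 4.2 and Dini's theorem, $u_N\le g+o(1)$ on compact subsets of $\mathbb C$.

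Lemma 2.2(1) therefore gives $|w_N|\le M_N=e^{o(N)}$ on $[-1,1]$, where we take $M_N\ge1$. Within distance $c/M_N$ of $s=1$ we have $|\bar y'|\ge2M_N\bar y$. So (4.1) yields

$$
\Delta_N\ge cM_N^{-1/2}=e^{-o(N)}.\tag{5.1}
$$

Suppose the claim fails. Then $\int(u_N-g)\,d\sigma\le-c$ along a subsequence. Off $[-2,2]$ the function $u_N-g$ is subharmonic and bounded above. At points of the ellipse $\{g=2\}$, harmonic measure for this domain dominates a fixed multiple of $\sigma$. So $u_N\le2(1-\epsilon)$ on the ellipse, for some $\epsilon\in(0,1)$ and all large $N$ in the subsequence. The maximum principle in $\{0<g<2\}$ and Cauchy's estimate give

$$
|q_N|+|q_N'|\le e^{N((1-\epsilon)g+o(1))}\quad\text{on }\{g\le\tfrac32\}.\tag{5.2}
$$

Matching the integral of $\mathsf T_{\lfloor N/2\rfloor}^2$ also gives

$$
\int e^{Ng}x_N\le C.\tag{5.3}
$$

Let $k=s-s^3$ and $R=2k'q_N+kq_N'\in\mathscr P_{N+2}$. Since $k'\bar x-k\bar x'=\bar x$, integration by parts gives

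$$
\int R\bar x=\int q_N\bar x=\Delta_N-3.
$$

From (2.1) we have $x_N'''=4q_Nx_N'+2q_N'x_N$. Test this against a smooth function which equals $k$ on $[-\frac32,\frac32]$ and vanishes near $\pm2$. By (5.2) and (5.3), the region $|s|\ge\frac32$ contributes $O(e^{-cN})$. Hence

$$
\int Rx_N=\frac12\int k'''x_N+O(e^{-cN})=-3+O(e^{-cN}).
$$

Finally, by (5.2) on the ellipse $\{g=\frac32\}$, the Chebyshev coefficients of $R$ of orders $N+1$ and $N+2$ are $O(e^{-cN})$. The moment conditions and (5.3) then give $\int R(x_N-\bar x)=O(e^{-cN})$. Thus $\Delta_N=O(e^{-cN})$ along the subsequence, contradicting (5.1).

**Example 5.2.** *Shooting in the dual program.* Up to scaling, (2.2) is the constraint of the dual program in Borwein, Lewis and Noll (1996, Proposition 4.5). A natural way to evaluate it is to integrate from $t=0$. Let $\delta_N$ be the supremum of those $\delta\ge0$ for which

$$
v'+v^2=q_N-\delta,\qquad v(0)=0
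$$

has a solution on all of $T$. Lowering the multiplier of the zeroth moment by more than $4\delta_N$ makes the integration blow up.

Suppose $I_F(\bar x)<\infty$ and $\bar x$ vanishes near $1$. Then, along the subsequences of Theorem 4.1(3),

$$
\delta_N\le\exp\big(-e^{N(g(1)-o(1))/2}\big).\tag{5.4}
$$

To see this, suppose $v$ exists. If $f\in\mathscr A_2(T)$ and $f(1)=0$, then

$$
\int_T\big(f'^2+(q_N-\delta)f^2\big)=\int_T(f'-vf)^2\ge0.
$$

Taking $f=\chi y_N$ with $\chi(1)=0$ and using (2.3), we get $\delta\int\chi^2x_N\le\int\chi'^2x_N$.

Fix a small $\epsilon>0$. Near $1$ the function $g$ is continuous and increasing. So for large $N$ in the subsequence there is a set $X\subset[1-\epsilon,1]$ with $|X|\ge\epsilon/2$ on which $\Lambda_N\ge g(1-\epsilon)-\epsilon$. Let $\chi(t)=|X\cap[t,1]|/|X|$. Then $\int\chi^2x_N\to1$, so $\delta_N\le(3/\epsilon)\sup_Xx_N$. Letting $\epsilon\to0$ proves (5.4).

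For the density of Example 5.1, (5.4) holds along the whole sequence. An absolute error tolerance on the multipliers which is to exclude blow-up must therefore prescribe at least $(2+\sqrt3)^{N/2-o(N)}$ digits. This concerns shooting only, and is not a lower bound for other ways of solving $(P_N)$.

## Appendix.

PROOF OF LEMMA 4.3. Fix $\epsilon\in(0,1)$ and put $E_0=5\epsilon^{-1}\log(1/c_G)+4$. Choose $j$ with

$$
\log(c_G/c_j)<\frac{\epsilon^2}{E_0+2\epsilon}.\tag{A.1}
$$

For large $n$ let $X=\{t\in T:\bar y(t)\ge c_G^n,\ g_j(t)\ge2\epsilon\}$. Select points $t_1,t_2,\dots$ in $X$, for as long as possible, subject to

$$
\prod_{i<k}|t_k-t_i|\ge c_G^n.
$$

We claim that the process stops with fewer than $m=\lceil\epsilon n\rceil$ points.

Otherwise, for $k\le m$ choose an interval $I_k\subset T$ of length $r=c_G^{3n}$ containing $t_k$. Since $\bar y$ is Hölder continuous with exponent $\frac12$ and $g_j$ is continuous, $I_k\subset G\cap\{g_j\ge\epsilon\}$ for large $n$.

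The uniform distribution on an interval of length $r$ has logarithmic potential at most $\log(2e/r)$. By treating $|t_i-t_k|\ge4r$ and $|t_i-t_k|<4r$ separately, we see that the uniform distributions on $I_i$ and $I_k$, $i\ne k$, have mutual energy at most $\log|t_i-t_k|^{-1}+4$. The average $\nu$ of the $m$ uniform distributions thus has energy at most

$$
\frac{2mn+3mn}{m^2}\log\frac1{c_G}+4\le E_0.
$$

Its mutual energy with $\nu_{K_j}$ is at most $\log(1/c_j)-\epsilon$. For $s=\epsilon/(E_0+2\epsilon)$, the measure $(1-s)\nu_{K_j}+s\nu$ therefore has energy at most

$$
\log\frac1{c_j}-2s\epsilon+s^2(E_0+2\epsilon)=\log\frac1{c_j}-\frac{\epsilon^2}{E_0+2\epsilon}.
$$

By (A.1) this is less than $\log(1/c_G)$, which is impossible for a probability measure with compact support in $G$. The claim follows.

The selected points are the zeros of a monic polynomial $p$ of degree $d<\epsilon n$ with $|p|<c_G^n$ on $X$. (If $X$ is empty, take $p=1$.) Let $\Theta$ be a Fekete polynomial of $K_j$ of degree $n-d$. Both $p$ and $\Theta$ are bounded by $1$ on $T$. For large $n$, the Bernstein–Walsh inequality gives $|\Theta|\le(c_Ge^{3\epsilon})^{n-d}$ wherever $g_j\le2\epsilon$.

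Every point of $T$ lies in $X$, or has $g_j<2\epsilon$, or has $\bar y<c_G^n$. In each case

$$
|p\,\Theta|\,\bar y\le C\big(c_G^{1-\epsilon}e^{3\epsilon}\big)^n.
$$

Since $p\,\Theta$ is monic of degree $n$ and $\epsilon$ is arbitrary, the lemma follows. □
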